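# A Tight Example for Scaling Algorithms in Bisubmodular and Submodular Function Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the $\mathrm O(n^5\log M)$ bound for the bisubmodular function minimization algorithm of Fujishige and Iwata is attained. For $n\ge 24$ and $M\ge n^8$, the cut function of a path plus a linear term forces $\Omega(n^5\log M)$ exchanges when the algorithm uses shortest augmenting paths and repeatedly sorts the ordering of largest coefficient. With shortest paths, every rule for selecting exchanges needs $\Omega(n^3\log M)$ function evaluations. For $M\ge 8^n$, every such rule also needs $\Omega(n^5\log M)$ time if convex combinations are reduced by dense Gaussian elimination from scratch. For even $n$, the same bounds hold for the submodular algorithm of Iwata, Fleischer, and Fujishige, with arbitrary augmenting paths.

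**Key words.** bisubmodular function, scaling algorithm, worst-case example

**AMS subject classifications.** 90C27, 68Q25

## 1. Introduction

Let $V=\{1,\dots,n\}$. We identify an ordered pair $(X,Y)$ of disjoint subsets of $V$ with the vector $\chi_X-\chi_Y$ and write $3^V$ for the set of these pairs. For $w,w'\in 3^V$, let $w\sqcup w'$ be the componentwise sign of $w+w'$, and put $w\sqcap w'=w+w'-(w\sqcup w')$. A function $f$ on $3^V$ is *bisubmodular* if

$$f(w)+f(w')\ge f(w\sqcup w')+f(w\sqcap w')\qquad(w,w'\in 3^V).$$

The scaling algorithm BSFM of Fujishige–Iwata [4] minimizes an integer-valued bisubmodular function with $f(\emptyset,\emptyset)=0$ and maximum value $M$ in $\mathrm O(n^5\log M)$ time. This paper constructs functions on which that bound is attained.

The bound is a product of four estimates. There are $\mathrm O(\log M)$ scaling phases, each with $\mathrm O(n^2)$ augmentations. Between two augmentations the algorithm handles $\mathrm O(n)$ linear orderings, and each ordering undergoes $\mathrm O(n^2)$ exchanges. The same product bounds the submodular function minimization algorithm of Iwata–Fleischer–Fujishige [7], on which BSFM is modeled. One might hope that an amortized analysis would save a factor, since orderings are carried over from one augmentation to the next. We show that all four estimates can be tight at once.

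Later progress came from changing the algorithms. For submodular functions, Iwata [6] reduced the number of evaluations to $\mathrm O(n^4\log M)$, and Lee–Sidford–Wong [9] obtained $\mathrm O(n^2\log nM)$ evaluations by a cutting plane method. McCormick–Fujishige [10] gave a strongly polynomial version of BSFM. In the other direction, Chakrabarty–Graur–Jiang–Sidford [2] proved that every deterministic algorithm needs $\Omega(n\log n)$ evaluations. We know of no earlier lower bound specific to the algorithms of [4, 7].

The closest precedents concern other augmentation methods. Zadeh [11] showed that the analysis of the Edmonds–Karp algorithm is tight, and Galil [5] did the same for several later maximum flow algorithms. Worst-case examples for scaling methods on $0/1$ polytopes are due to Le Bodic–Pavelka–Pfetsch–Pokutta [8] and Deza–Pokutta–Pournin [3].

BSFM leaves open which augmenting path to use, which exchange to perform, and which points to discard from its convex combination. We fix the initial ordering and signs arbitrarily. We assume that in the first phase a single-arc augmenting path is used whenever one exists, as breadth-first search ensures. We assume nothing about the discarded points. For $n\ge24$ and $M\ge n^8$, we obtain a function with the following properties.

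- Every run performs $\Omega(n^2\log M)$ augmentations and $\Omega(n^3\log M)$ exchanges.
- A run that repeatedly takes the ordering of largest coefficient and exhausts its exchanges performs $\Omega(n^5\log M)$ exchanges.

For $M\ge 8^n$, the second bound also holds if the orderings are taken newest first or in cyclic order. In that range the convex combination has full dimension from the fourth phase on. Dense Gaussian elimination after each augmentation then takes $\Omega(n^5\log M)$ time in total, whichever exchanges are selected.

Two effects drive the example. First, halving the scaling parameter releases $\Theta(n^2)$ units of auxiliary flow, which must be rerouted along a single long path. Second, the initial ordering never gets sorted, because each exchange on it splits off a copy of small weight and leaves the rest intact. Thus $\Theta(n)$ fresh copies are sorted per augmentation.

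## 2. Scaling algorithm

This section restates BSFM [4] in the form we need. We write $[j]=\{1,\dots,j\}$, $x(U)=\sum_{v\in U}x(v)$, and $\|x\|=\sum_v|x(v)|$.

A linear ordering $L$ of $V$ and a sign function $\sigma:V\to\{1,-1\}$ determine the *signed prefixes* $\sum_{v\in U}\sigma(v)\chi_v$, where $U$ is an initial segment of $L$. The *greedy vector* of $(L,\sigma)$ is the unique $y$ with $\langle y,w\rangle=f(w)$ for all signed prefixes $w$. The algorithm keeps a convex combination $x=\sum_{i\in I}\lambda_iy_i$ of greedy vectors, with $y_i$ generated by $(L_i,\sigma_i)$.

It also keeps a skew-symmetric function $\varphi$ and a symmetric function $\psi$ on $V\times V$, both with values in $[-\delta,\delta]$. We call $\varphi(u,v)$ for $u<v$ and $\psi(u,v)$ for $u\le v$ the *variables*. Put $\partial\varphi(u)=\sum_v\varphi(u,v)$, $\partial\psi(u)=\sum_v\psi(u,v)$, and

$$z=x+\partial\varphi+\partial\psi,\qquad S=\{v\mid z(v)\le-\delta\},\qquad T=\{v\mid z(v)\ge\delta\}.$$

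Initially $x$ is a single greedy vector, $\varphi=\psi=0$, and $\delta=\|x\|/n^2$. While $\delta\ge1/(3n^2)$, the algorithm starts a new *phase* by halving $\delta$ and *clipping* every variable to the nearest point of $[-\delta,\delta]$.

**Augmentations.** Arrange the vertices of the auxiliary graph in the order

$$1^+,2^+,\dots,n^+,n^-,\dots,2^-,1^-. \tag{2.1}$$

The variable $\varphi(u,v)$ governs the *forward arcs* $(u^+,v^+)$ and $(v^-,u^-)$. The variable $\psi(u,v)$ governs the forward arcs $(u^+,v^-)$ and $(v^+,u^-)$. A forward arc is present when its variable is nonpositive. Its reverse, a *backward arc*, is present when the variable is nonnegative.

An *augmenting path* is a simple directed path from $S^+\cup T^-$ to $S^-\cup T^+$. If one exists, the algorithm augments along such a path. Each forward arc of the path raises its variable by $\delta/2$, and each backward arc lowers its variable by $\delta/2$. For $\psi(v,v)$ the amount is $\delta$. A *reduction* follows, in which Gaussian elimination rewrites $x$ as a convex combination of affinely independent members of $\{y_i\}$.

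**Exchanges.** If no augmenting path exists, let $X^+\cup Y^-$ be the set reachable from $S^+\cup T^-$. There are two kinds of *exchange* on an index $i$, each with a *direction* $r$.

- Double-Exchange interchanges an element $v$ of $L_i$ with its immediate successor $u$. Here $r=\sigma_i(u)\chi_u-\sigma_i(v)\chi_v$.
- Tail-Exchange reverses the sign of the last element $v$ of $L_i$. Here $r=-\sigma_i(v)\chi_v$, in terms of the old sign.

An exchange is *active* if $r(X)-r(Y)>0$, which is equivalent to the definition in [4]. The algorithm performs any active exchange. This replaces $y_i$ by $y_i+\beta r$, where $\beta\ge0$ is found by evaluating $f$. With $\alpha=\min\{\delta,\lambda_i\beta\}$, the vector $x$ moves by $\alpha r$. The variable whose coefficient in $z$ is $\pm r$ is adjusted so that $z$ stays fixed.

If $\alpha<\lambda_i\beta$, the exchange is *nonsaturating*. Then $i$ keeps only the coefficient $\alpha/\beta$, and a new index receives the remainder together with the old ordering and signs. In either case,

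$$\lambda_i\beta\le\delta\quad\text{after the exchange}. \tag{2.2}$$

The phase ends when there is neither an augmenting path nor an active exchange. By [4, Lemmas 4.3 and 4.4], this happens after finitely many steps.

**Selection rules.** We make the following assumption on paths.

**(P)** In the first phase, a single-arc augmenting path is used whenever one exists.

A run *works in passes* if it chooses an index with an active exchange and stays with it until that index has none or an augmenting path appears. The exchanges within a *pass* may come in any order. We consider three rules for choosing among the indices that have an active exchange.

- The *largest coefficient rule* takes one with maximum $\lambda_i$.
- The *newest index rule* takes the one created last.
- The *cyclic rule* takes the first one created after the index of the preceding pass, or the oldest one if there is no such index.

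The algorithm is invariant under permutations and reflections of the coordinates. We may therefore assume that its initial ordering is $(1,\dots,n)$ and that all initial signs are $-1$.

## 3. Path polyhedra

This section defines the example and describes its greedy vectors. Let $n\ge24$, let $K$ be a positive even integer, and put $B=12n^3K$. Define

$$a_j=\chi_j-\chi_{j+1}\quad(j<n),\qquad a_n=\chi_n.$$

We use two sequences of capacities. The *alternating* capacities are $c_j=2B$ for odd $j$ and $c_j=B$ for even $j$. The *geometric* capacities are $c_j=2^{n-j}B$. Unless stated otherwise, either sequence may be used. Let

$$y^\circ(v)=-\frac{(n+2)K}2\quad(v<n),\qquad y^\circ(n)=-2n^2K+\frac{(n-1)(n+2)K}2,$$

so that $\|y^\circ\|=2n^2K$ and $y^\circ(n)\le-n^2K$. Our function is

$$f(w)=\langle y^\circ,w\rangle+\sum_{j=1}^nc_j\max\{0,\langle a_j,w\rangle\}\qquad(w\in3^V). \tag{3.1}$$

Its polyhedron is the parallelepiped $y^\circ+\sum_j[0,c_j]a_j$. The sum in (3.1) is the cut function of a bidirected path. Such cut functions are known to be bisubmodular [1], and we include the short proof.

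We say that $(L,\sigma)$, or an index with this ordering and these signs, *carries* $j$ if $\sigma(v)a_j(v)>0$ for the first element $v$ of $L$ in the support of $a_j$.

LEMMA 3.1. *The function $f$ is integer-valued and bisubmodular. The greedy vector of $(L,\sigma)$ is $y^\circ+\sum c_ja_j$, summed over the $j$ that it carries.*

*Proof.* Integrality is clear. The number $\langle a_j,w\sqcup w'\rangle$ is a sum of at most two terms from $\{0,\pm1\}$, and $\langle a_j,w\sqcap w'\rangle$ is a subsum of it. These two numbers cannot have opposite signs. Hence their positive parts add up to $\max\{0,\langle a_j,w+w'\rangle\}$, which is at most $\max\{0,\langle a_j,w\rangle\}+\max\{0,\langle a_j,w'\rangle\}$. This proves bisubmodularity.

If $(L,\sigma)$ carries $j$, then $\langle a_j,w\rangle\ge0$ for all its signed prefixes $w$. Otherwise $\langle a_j,w\rangle\le0$ for all of them. The formula follows. ∎

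The initial ordering carries no $j$. Thus the algorithm starts at $x=y^\circ$, and phase $t$ has $\delta=K/2^{t-1}$.

The variables $p_j=\varphi(j,j+1)$ for $j<n$ and $p_n=\psi(n,n)$ are called *links*. An exchange *on link $j$* is one with direction $a_j$. An exchange is made *at $[j]$* if $(X,Y)=([j],\emptyset)$ at that time.

LEMMA 3.2. *An active exchange at $[j]$ is either on link $j$ or has $\beta=0$. In the first case, $\beta=c_j$, the link $p_j$ decreases by $\alpha$, and the index begins to carry $j$. Nothing else changes in what the index carries.*

*Proof.* Interchanging $v$ and $u$ affects whether $l$ is carried only if $a_l$ has support $\{u,v\}$ and $\sigma(v)a_l(v)\ne\sigma(u)a_l(u)$. Reversing the sign of the last element $v$ affects it only if $a_l$ has support $\{v\}$. In both cases the condition says $r=\pm a_l$, and $l$ becomes carried when $r=a_l$.

Now $a_l([j])$ is $1$ for $l=j$ and $0$ otherwise. Among the directions $\pm a_l$, only $a_j$ is therefore active. The values of $\beta$ follow from Lemma 3.1. ∎

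The next lemma shows that no reduction can discard the initial ordering.

LEMMA 3.3. *Suppose that every exchange so far was made at some $[j]$ with $z([j])\le0$. Then exactly one index, called the main index, carries nothing. It has the initial ordering and signs, and its coefficient is at least $3/4$. At any $[j]$ with $j\ge1$, it has exactly one active exchange, which is a nonsaturating exchange on link $j$.*

*Proof.* Let $\mu_j$ be the total coefficient of the indices carrying $j$. By Lemma 3.1,

$$\mu_jc_j=x([j])-y^\circ([j]). \tag{3.2}$$

The value $x([j])$ is initially negative and changes only in exchanges on link $j$. Just before such an exchange, no arc leaves $[j]^+$. Hence $\partial\varphi([j])\ge0$ and $\partial\psi([j])\ge0$, which gives $x([j])\le z([j])\le0$. Since $\alpha\le K$, we always have $x([j])\le K$.

It follows that $\mu_j\le3n^2K/B=1/(4n)$. The indices carrying nothing thus have total coefficient at least $3/4$, also after each reduction.

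For the initial ordering and signs, the only active exchange at $[j]$ is the interchange of $j$ and $j+1$ if $j<n$, and the Tail-Exchange if $j=n$. It is nonsaturating because $3c_j/4>\delta$. Afterwards the old index carries $j$, and the new index becomes the main index. By Lemma 3.2, exchanges on other indices never produce an index that carries nothing. The lemma follows by induction. ∎

## 4. Behavior and complexity

This section follows an arbitrary run on $f$ that satisfies (P). We first show that, after three phases, all augmenting paths are forced.

A state of the algorithm is *regular with frontier* $q\in V$ if the following hold.

**(R1)** So far $z\le0$ has always held, and every exchange was made at some $[j]$ with $j\ge q$.

**(R2)** All variables $\psi(u,v)$ are positive, and so are all $\varphi(u,v)$ with $u<v$ and $v>q$.

In a regular state $T$ is empty and $x(v)=y^\circ(v)$ for $v<q$. Every forward arc present lies inside $[q]^+$ or inside $[q]^-$. We also use the fact that a variable never changed by an exchange is a multiple of $\delta/2$.

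LEMMA 4.1. *Before its first exchange, the algorithm reaches a regular state with frontier $n$ in which $S=\{n\}$, $\varphi=0$, $\psi(v,v)=K$, and $\psi(u,v)=K/2$ for $u\ne v$.*

*Proof.* We have $\delta=K$. As long as only single arcs $(u^+,v^-)$ have been used, each variable of $\psi$ is either zero or has the stated value. For $v<n$, we then have $z(v)=-\delta/2$ if all $\psi(u,v)$ are positive, and $z(v)\le-\delta$ otherwise. Moreover, $n\in S$ and $T=\emptyset$.

Thus the single-arc augmenting paths are exactly the arcs $(u^+,v^-)$ with $\psi(u,v)=0$. By (P), the algorithm uses them until none is left. ∎

From this point on, we divide each phase into *stages*. A stage consists of a sequence of exchanges, the next augmentation, and its reduction.

LEMMA 4.2. *Suppose that the state is regular with frontier $q$, that $S\ne\emptyset$, and that $X\supseteq[q]$. Put $s=\max(S\cup\{q\})$. Then a stage follows in which $Y=\emptyset$ and $X$ takes the values $[s],[s+1],\dots,[n]$ in turn. While $X=[j]$, no variable other than $p_j$ changes. The augmenting path contains the segment*

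$$s^+,(s+1)^+,\dots,n^+,n^-,\dots,(s+1)^-,s^-. \tag{4.1}$$

*It has further arcs only if $s=q$, and these lie inside $[q]^+$ or $[q]^-$. The resulting state is regular with frontier $q$.*

*Proof.* By (R2), we have $Y=\emptyset$ and $X\subseteq[s]$. If $s>q$, backward arcs lead from $s^+$ to all earlier vertices. Hence $X=[s]$ in all cases.

While $X=[j]$, Lemma 3.2 shows that only $p_j$ changes, decreasing by at most $\delta$ at a time. By Lemma 3.3, the phase cannot end meanwhile. Thus $p_j$ eventually enters $(-\delta,0]$. Then $X$ becomes $[j+1]$ if $j<n$, and an augmenting path appears if $j=n$.

This path leads from $[s]^+$ to $[s]^-$. Cut the order (2.1) between two consecutive vertices of (4.1). The only forward arc across this cut joins those two vertices. A simple path therefore uses that arc once and never crosses the cut backward. So the path contains (4.1), and its other arcs lie inside $[s]^+$ or $[s]^-$. If $s>q$, no forward arc enters $s^+$ or leaves $s^-$, and there are no other arcs.

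The augmentation raises each of $p_s,\dots,p_n$ by $\delta$, which makes them positive. It changes no other variable listed in (R2). It adds $\delta/2$ to $z$ at each end of the path, and both ends belong to elements of $S$. Hence $z\le0$ persists. ∎

We call $s$ the *start* of the stage.

LEMMA 4.3. *Every stage has the form described in Lemma 4.2, and every phase ends with $S=\emptyset$. From the fourth phase on, the frontier is $1$, and each phase begins, after clipping, with*

$$z(v)\le-(n-v)\delta\qquad(v\in V). \tag{4.2}$$

*Proof.* We proceed by induction from the state in Lemma 4.1. Consider a regular state with $S\neq\emptyset$. We claim that $X\supseteq[q-1]$.

The claim suffices to continue the run. If $X\supseteq[q]$, we apply Lemma 4.2. Otherwise $X=[q-1]$, so $\varphi(u,q)>0$ for all $u<q$. We then lower the frontier by one, which preserves regularity, and apply Lemma 4.2.

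The claim is clear if $S\not\subseteq[q]$, so assume $S\subseteq X\subseteq[q]$. We distinguish three cases.

*First phase.* Here $S=\{n\}$, every augmenting path is $(n^+,n^-)$, and $\varphi$ stays zero. Hence $X=V$.

*Second phase.* After clipping, every variable of $\psi$ other than $p_n$ equals $\delta=K/2$. For $v<q$, this gives $z(v)=-2\delta+\partial\varphi(v)$. Since $z(v)$ begins at $-2\delta$, never decreases in the phase, and stays nonpositive, we have

$$0\le\partial\varphi(v)\le2\delta\qquad(v<q). \tag{4.3}$$

We show next that $q\ge n-4$. If $q<n$, consider the moment when the frontier was lowered to $q$. Then (4.3) held for all $v\le q$, and each $\varphi(v,u)$ with $v\le q<u$ was a positive multiple of $\delta/2$. Summing over $v\le q$ yields $q(n-q)\delta/2\le2q\delta$, as required.

Put $h(v)=\sum_{u\le q}\varphi(v,u)$. By (4.3) and (R2), we have $h(v)\le2\delta$ for $v<q$. The inequality $h(q)\le2\delta$ held when the frontier was lowered to $q$, or at the beginning of the phase if $q=n$. Since then, no augmenting path has left $q^+$ for another vertex of $[q]^+$ or entered $q^-$ from another vertex of $[q]^-$. Hence $h(q)$ has not increased.

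Let $U=[q]\setminus X$. For $v\in X$ and $u\in U$, the value $\varphi(v,u)$ is a positive multiple of $\delta/2$. Therefore

$$|X||U|\,\delta/2\le\sum_{v\in X}h(v)\le2\delta|X|.$$

This gives $|U|\le4$ and $|X|\ge n-8$. Any $u\in U$ then satisfies

$$\partial\varphi(u)\le-(n-8)\delta/2+7\delta<0.$$

By (4.3), we conclude that $U\subseteq\{q\}$.

*Later phases.* Now $\delta\le K/4$. For $v<q$, we have $z(v)\le-2(n+2)\delta+(2n-1)\delta<-\delta$. Hence $[q-1]\subseteq S$, and the claim is proved.

It follows that a phase ends only when $S=\emptyset$. The last inequality also shows that $q=1$ at the end of the third phase.

It remains to consider clipping, which clearly preserves (R2). At the beginning of the second phase $\varphi=0$, so clipping does not raise $z$. At the beginning of each later phase, all variables of $\psi$ other than $p_n$ fall from $2\delta$ to $\delta$. Thus $\partial\psi(v)$ falls by at least $(n-1)\delta$, while $\partial\varphi(v)$ rises by at most $(n-1)\delta$. This preserves (R1).

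From the fourth phase on, all variables are positive at the time of clipping. Then $\partial\varphi(v)$ rises by at most $(v-1)\delta$, which gives (4.2). ∎

We now count operations. A stage is *long* if it belongs to the fourth or a later phase and its start is at most $n/4$.

LEMMA 4.4. *From the fourth phase on, each phase contains at least $n^2/8$ consecutive long stages. Each long stage contains at least $3n/4$ exchanges.*

*Proof.* Since $q=1$, the start of a stage is $s=\max S$, and its augmenting path is exactly (4.1). The stage raises $z(s)$ by $\delta$ and changes no other component. Hence the starts are nonincreasing within the phase.

By (4.2), at least $n-s$ stages have start $s$. The number of long stages is thus at least $\lfloor n/4\rfloor\cdot3n/4\ge n^2/8$. Each of them contains an exchange on every link $j\ge s$. ∎

LEMMA 4.5. *Under the largest coefficient rule, every pass begins with the main index. For geometric capacities, the same holds under the newest index rule and the cyclic rule.*

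*Proof.* The first statement follows from Lemma 3.3. For the second, note that the first pass begins with the only index.

Suppose that a pass begins with the main index and that this is the newest index. Its first exchange, say on link $j$, creates the new main index and leaves $\lambda_i\le\delta/c_j$. Each later exchange of the pass either has $\beta=0$ or is on a link $l>j$, where $c_l<c_j$. None of these is nonsaturating. Hence the new main index is the only index created after $i$, and both rules choose it next. ∎

LEMMA 4.6. *Suppose that the run works in passes and that every pass begins with the main index. Then each phase from the fourth on performs Double-Exchange $\Omega(n^5)$ times.*

*Proof.* Say that a pass *stops at* $j$ if it ends because its index has no active exchange while $X=[j]$. We first show that such a pass performs at least $j(n-j)$ interchanges.

At its end, the numbers $\sigma_i(v)\chi_{[j]}(v)$ are nonincreasing along $L_i$, and the last one is nonnegative. So every element of $[j]$ has sign $+1$. All signs were $-1$ when the pass began. Each $v\le j$ has therefore been last in $L_i$ at some time, and has been interchanged with every $u>j$.

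Now fix $j$ with $n/4<j\le3n/4$ and $c_j=c_{j-1}/2$. Both capacity sequences have $\Omega(n)$ such $j$. In a long stage, consider the pass that makes $p_{j-1}$ nonpositive. At that moment $X$ becomes $[j]$, and (2.2) gives $\lambda_ic_j\le\delta/2$. By Lemma 3.2, the pass makes at most one exchange on link $j$. So it lowers $p_j$ by at most $\delta/2$.

If $p_j>\delta/2$ at the beginning of the stage, the pass must stop at $j$. If the pass does not stop at $j$, it moves $p_j$ into $(-\delta/2,0]$. The augmentation then raises $p_j$ above $\delta/2$. Consequently, of any two consecutive long stages in a phase, at least one contains a pass that stops at $j$.

By Lemma 4.4, there are $\Omega(n^2)$ such passes in the phase for each of the $\Omega(n)$ values of $j$. These passes are distinct, and each performs at least $j(n-j)\ge3n^2/16$ interchanges. ∎

The next lemma does not depend on how exchanges are selected.

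LEMMA 4.7. *For geometric capacities, the set $\{y_i\mid i\in I\}$ contains $n+1$ affinely independent points at all times from the fourth phase on.*

*Proof.* In terms of the current $\delta$, the preceding phase ended with $z(v)>-2\delta$. Clipping changes $z(v)$ by at most $(2n-1)\delta$, and $z(v)$ does not decrease afterwards. Since $|x(v)-z(v)|\le(2n-1)\delta$ and $\delta\le K/8$, we obtain

$$x(v)>-4n\delta\ge-nK/2>y^\circ(v).$$

By (3.2), the numbers $\mu_jc_j$ are positive and increasing in $j$. Hence $\mu_j>2\mu_{j-1}$, and so $\mu_j>\mu_1+\dots+\mu_{j-1}$. For each $j$, some index therefore carries $j$ and nothing smaller. As the $a_j$ are linearly independent, the points of these $n$ indices together with $y^\circ$ are affinely independent. ∎

THEOREM 4.8. *Let $n\ge24$ and $M\ge n^8$, and fix the initial ordering and signs. There is an integer-valued bisubmodular function $f$ with $f(\emptyset,\emptyset)=0$ and $|f|\le M$ for which the runs of* BSFM *satisfying* (P) *have the following properties.*

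(a) *Every run performs $\Omega(n^2\log M)$ augmentations and $\Omega(n^3\log M)$ exchanges.*

(b) *Every run that works in passes under the largest coefficient rule performs $\Omega(n^5\log M)$ exchanges.*

*If $M\ge8^n$, then $f$ can be chosen so that the following hold as well.*

(c) *Statement* (b) *holds for the newest index rule and for the cyclic rule.*

(d) *In every run, $\Omega(n^2\log M)$ reductions are applied to point sets of affine dimension $n$. If each reduction uses dense Gaussian elimination from scratch, every run takes $\Omega(n^5\log M)$ time.*

*Proof.* We have $|f|\le\|y^\circ\|+2\sum_jc_j$. This is at most $50n^4K$ for alternating capacities, and at most $25\cdot2^nn^3K\le4^nK$ for geometric capacities.

Use geometric capacities if $M\ge8^n$ and alternating capacities otherwise. Let $K$ be the largest even integer for which the respective bound, $4^nK$ or $50n^4K$, is at most $M$. In both cases $K\ge M^{1/4}\ge576$. The algorithm performs at least $\log_2K$ phases, so $\Omega(\log M)$ of them come after the third.

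Statement (a) now follows from Lemma 4.4, and (b) and (c) follow from Lemmas 4.5 and 4.6. Statement (d) follows from Lemmas 4.4 and 4.7, since dense elimination on a matrix of rank $\Omega(n)$ takes $\Omega(n^3)$ operations. ∎

## 5. Submodular functions

This section transfers the example to the weakly polynomial algorithm of [7], which we call SFM. With $\varphi$ written as a net flow, we consider it in the following form.

All signs are $+1$, and there is no $\psi$ and no Tail-Exchange. The auxiliary graph has vertex set $V$ and an arc $(u,v)$ whenever $\varphi(u,v)\le0$. An augmentation adds $\delta$ to $\varphi$ along a simple path from $S$ to $T$. The set $X$ consists of the elements reachable from $S$, and $Y=\emptyset$. An exchange with direction $\chi_u-\chi_v$ uses $\alpha=\min\{\varphi(u,v),\lambda_i\beta\}$.

The first phase has $\delta=\xi/n^2$, where $\xi$ is the smaller of the norms of the positive and negative parts of $x$. Between phases, both $\delta$ and $\varphi$ are halved. The algorithm stops when $\delta<1/n^2$.

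Let $n=2m\ge24$, and number the elements so that the initial ordering is $(n,\dots,1)$. Put $y^\circ(v)=-2nK$ for $v\le m$ and $y^\circ(v)=2nK$ for $v>m$. Define the submodular function

$$g(X)=y^\circ(X)+\sum_{j<n}c_j\max\{0,a_j(X)\}.$$

The initial point is $y^\circ$, its norm is again $2n^2K$, and the first phase has $\delta=K$. The greedy formula of Lemma 3.1 and Lemmas 3.2 and 3.3 hold for the links $j<n$, with the same proofs.

LEMMA 5.1. *In every run of* SFM *on $g$, each exchange is made at some $[j]$ with $z([j])\le0$. Each phase after the first consists of $n+1-2s$ stages with start $s$, for $s=m,m-1,\dots,1$. Such a stage begins with $\varphi(u,v)=\delta$ for all $u<v$, and its exchanges are made at $[s],\dots,[n-s]$ in turn.*

*Proof.* We maintain frontiers $q\le m\le q'<n$ for which the following hold between stages.

1. All values of $z$ and $\varphi$ are multiples of $\delta$, with $z\le0$ on $[m]$ and $z\ge0$ elsewhere.
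2. For $u<v$, we have $\varphi(u,v)=\delta$ unless $v\le q$ or $u>q'$.
3. Every exchange so far was made at some $[j]$ with $q\le j\le q'$.

Since $z(V)=0$, condition 1 gives $z([j])\le0$ for all $j$. It also shows that $S$ and $T$ are both nonempty unless $z=0$. By condition 3, we have $x(v)=y^\circ(v)$ if $v<q$ or $v>q'+1$. Since $|\partial\varphi(v)|\le(n-1)\delta$, these elements lie in $S$ and in $T$, respectively.

Before the first exchange, $S=[m]$ and $T=V\setminus[m]$. When the augmenting paths first run out, we have $X=[m]$, and the conditions hold with $q=q'=m$.

Suppose that they hold and $z\ne0$. Then $X\supseteq[q-1]$. If equality holds, we lower $q$ by one, which preserves condition 2. Now $X=[s]$ with $s=\max(S\cup\{q\})$.

While $X=[j]$, the exchanges lower $p_j$ until it equals zero, and the main index prevents the phase from ending earlier. At that point either an augmenting path appears or $X$ becomes $[j+1]$. For $j<q'$, this follows from condition 2. For $j=q'$, it holds because all elements beyond $q'+1$ lie in $T$. If no path appears in the latter case, then $q'+1<n$ since $T\neq\emptyset$, and we raise $q'$ by one. The variables newly covered by condition 2 are positive multiples of $\delta$, so they equal $\delta$.

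As in Lemma 4.2, the augmenting path uses each link that was lowered to zero. Its other arcs lie inside $[q]$ or inside $V\setminus[q']$. The augmentation therefore restores the three conditions.

Thus a phase ends with $z=0$. This forces $q=1$ and $q'=n-1$, so $\varphi(u,v)=\delta$ for all $u<v$. After halving, $z(v)=-(n+1-2v)\delta$, and the conditions hold again. Each stage now leads from $s=\max S$ to $\min T=n+1-s$, which gives the stated sequence of stages. ∎

THEOREM 5.2. *For even $n\ge24$, Theorem 4.8 holds for* SFM *and an integer-valued submodular function, without assumption* (P). *In statement* (d), *the affine dimension is at least $n/2$.*

*Proof.* Choose the capacities and $K$ as in Theorem 4.8. By Lemma 5.1, every phase after the first contains $\Omega(n^2)$ stages with start $s\le n/4$. Each has exchanges on at least $n/2$ links. This proves (a).

Lemma 4.5 remains valid, since a pass that advances to a further link finds that link equal to $\delta$. Fix $j$ with $n/4<j\le3n/4$ and $c_j=c_{j-1}/2$. In each of the above stages, the pass that lowers $p_{j-1}$ to zero lowers $p_j=\delta$ by at most $\delta/2$, and so stops at $j$. It moves $[j]$ from the end of its ordering to the front, which takes at least $j(n-j)$ interchanges. This proves (b) and (c).

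After the first phase, $|x(v)|\le2(n-1)\delta<2nK$. Hence $x(v)>y^\circ(v)$ for $v\le m$. The argument of Lemma 4.7, applied to the links $j\le m$, proves (d). ∎

## 6. Conclusion

We have shown that no sharper analysis can improve the $\mathrm O(n^5\log M)$ bounds of [4, 7] for those algorithms as stated. The results concern these two algorithms and do not bound the complexity of the minimization problems themselves. We count every exchange, as the upper bound analyses do. Most of those counted in Lemma 4.6 have $\beta=0$, and we make no claim about variants that store function values or move whole blocks of elements at once.

The number of exchanges does depend on the selection rule. On (3.1), returning to the main index after every single exchange gives at most $n$ exchanges per stage. The bound $\Omega(n^3\log M)$ in Theorem 4.8(a) is therefore exact for this example. It remains open whether some selection rule achieves $\mathrm O(n^3\log M)$ exchanges on all bisubmodular functions.
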